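# How small can the feasible sets of Categorical inference be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempster–Shafer inference from $N$ observations in $K$ categories depends on the mechanism assumed to generate the data. We measure the size of the resulting random set by the $(K-1)$-th root of its expected volume. For $N\ge K$, Dempster's polytopes have size of order $K/N$. We show that a mechanism with convex cells can improve on this by a factor of order $K$, and by no more. Every such mechanism has size at least $1/(16eN)$ on some data set without empty categories. We construct a permutation-invariant polyhedral mechanism that has size $O(1/N)$ on all those data sets, uniformly in $K$. Its expected total variation diameter is also $O(1/N)$, provided that $K\ge8$, that half of the counts exceed a large constant times $\log^4N$, and that all counts are $O(N/K)$. On some data of this kind, Dempster's polytopes have expected diameter at least $K/(6N)$.

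## 1 Introduction

Suppose that $N$ independent draws from a Categorical distribution with parameter $\theta$ give counts $N_1,\ldots,N_K$. The Dempster–Shafer (DS) approach writes each draw as a function of $\theta$ and of an auxiliary variable with known law. It then reports the random set of parameters that reproduce the data, conditioned to be non-empty. An assertion receives a probability "don't know", which is the chance that this set meets both the assertion and its complement. Large sets thus lead to inconclusive inferences.

Jacob, Gong, Edlefsen and Dempster (2021) gave a Gibbs sampler for the random polytopes of Dempster (1966, 1972). Their Appendix A shows that two sampling mechanisms with the same likelihood can give different inferences. Their linkage example compares the "don't know" probabilities with those of the Dirichlet DSM (Lawrence et al., 2024, circulated in 2009). In simulations, Hoffman, Hannig and Zhang (2021) found much narrower gaps between lower and upper p-values under the Dirichlet DSM. They also noted that it does not appear to come from inverting a data generating algorithm. This raises the question of how much of the imprecision of Dempster's polytopes is forced by the use of an exact sampling mechanism.

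We answer this question, up to a constant factor in linear size, for the expected volume and for mechanisms with convex cells. Dempster's polytopes and the Dirichlet DSM have the same expected volume, and we will see that neither the inverse transform method nor any counterfactually stable mechanism does better. Nevertheless, a factor of order $K$ can be gained on every data set without empty categories (Theorem 4.1), and this order is best possible (Theorem 2.1). Under conditions on the counts, the new mechanism also attains the order $1/N$ of the expected diameter of the Dirichlet DSM (Theorem 4.3). Our constants are very large, so the results concern the dependence on $K$ and are not a recommendation for small tables.

The closest earlier result is that of Dempster (1972): under his mechanism, $N$ auxiliary variables cut the simplex into $\binom{N+K-1}{K-1}$ polytopes. Our lower bound comes from the corresponding count for arbitrary convex cells. There and in Lemma 4.2 we encode a convex program by a few of its constraints, a standard device in randomized geometry and optimization (Clarkson and Shor, 1989; Calafiore and Campi, 2005). The construction makes the output very sensitive to $\theta$, which is the opposite of the aim of correlated rounding (Kleinberg and Tardos, 2002). Its use of rare large coefficients to control an $\ell_1$ norm is in the spirit of heavy-tailed sketches (Indyk, 2006).

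Section 2 gives the setting and the lower bounds. Section 3 describes the mechanism, and Section 4 bounds its feasible sets. Section 5 compares "don't know" probabilities for linear assertions, and Section 6 lists what remains open.

## 2 Limits on the size of feasible sets

Let $K\ge2$, $d=K-1$ and $[K]=\{1,\ldots,K\}$. We write $\Delta$ for the open probability simplex in $\mathbb R^K$, and normalize volume so that $\mathrm{Vol}(\Delta)=1$. For $S\subset[K]$, put $\theta(S)=\sum_{i\in S}\theta_i$. Distances and diameters are in total variation, $\|h\|=\frac12\sum_i|h_i|$. A ball of radius $\delta$ has volume at most $(4\delta)^d$, since its first $d$ coordinates lie in an $\ell_1$ ball of radius $2\delta$.

The data are $\mathbf x\in[K]^N$, with frequencies $\hat\theta_k=N_k/N$, likelihood $L(\theta)=\prod_k\theta_k^{N_k}$ and multinomial coefficient $M_{\mathbf x}=N!/\prod_kN_k!$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

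### 2.1 Convex mechanisms

A *convex mechanism* is a random variable $u$ together with pairwise disjoint open convex cells $\mathcal C_1(u),\ldots,\mathcal C_K(u)\subset\Delta$, jointly measurable in $(\theta,u)$, such that

$$\mathbb P(\theta\in\mathcal C_k(u))=\theta_k\qquad\text{for all }\theta\in\Delta,\ k\in[K].\tag{2.1}$$

The mechanism outputs $k$ when $\theta\in\mathcal C_k(u)$. By (2.1), a fixed $\theta$ lies almost surely in some cell. Dempster's mechanism outputs the index maximizing $\theta_k/E_k$, for independent Exponential(1) variables $E_k$.

Given independent copies $u_1,\ldots,u_N$, the feasible set is $\mathcal F=\bigcap_n\mathcal C_{x_n}(u_n)$. Let $Z_{\mathbf x}=\mathbb P(\mathcal F\ne\emptyset)$, and note that $Z_{\mathbf x}\ge\sup L=L(\hat\theta)$. DS inference uses the conditional law $\nu_{\mathbf x}$ given $\mathcal F\neq\emptyset$, with expectation $\mathbb E_{\mathbf x}$. The "don't know" probability $\mathtt r(\Sigma)$ is the $\nu_{\mathbf x}$-probability that $\mathcal F$ meets both $\Sigma$ and $\Sigma^c$.

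Define the *gain* $G_{\mathbf x}=M_{\mathbf x}Z_{\mathbf x}$, which depends on the counts only. Since $\mathcal F$ is open and $\mathbb P(\theta\in\mathcal F)=L(\theta)$,

$$\mathtt r(\{\theta\})=\frac{M_{\mathbf x}L(\theta)}{G_{\mathbf x}},\qquad \mathbb E_{\mathbf x}\mathrm{Vol}(\mathcal F)=\frac{\int L}{Z_{\mathbf x}}=\frac1{G_{\mathbf x}}\binom{N+d}{d}^{-1}.\tag{2.2}$$

Dempster's mechanism has $G_{\mathbf x}=1$ (Dempster, 1972, equation (2.1)). The gain is therefore the factor by which a mechanism improves on his, both for the expected volume and for the "don't know" probability of every point assertion. We call

$$v_{\mathbf x}=\big(\mathbb E_{\mathbf x}\mathrm{Vol}(\mathcal F)\big)^{1/d}$$

the *size*. The usual bounds on binomial coefficients give

$$\frac{d}{e(N+d)}\le v_{\mathbf x}\,G_{\mathbf x}^{1/d}\le\frac d{N+d}.\tag{2.3}$$

### 2.2 A lower bound for all convex mechanisms

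**Theorem 2.1.** *For every convex mechanism, the average of $G_{\mathbf x}$ over the $\binom{N+d}d$ count vectors is at most $K^d$. If $N\ge K$, then:*

1. *$v_{\mathbf x}\ge1/(8eN)$ for all but a fraction at most $2^{-d}$ of the count vectors;*
2. *some data set without empty categories has $G_{\mathbf x}\le(4K)^d$ and $v_{\mathbf x}\ge1/(16eN)$.*

*Proof.* Fix $u_1,\ldots,u_N$, and let $\mathcal X$ be the set of $\mathbf x\in[K]^N$ with non-empty feasible set. Choose a point $\theta^{\mathbf x}$ in each of these sets. Let $\mathcal D_{n,k}\subset\mathcal C_k(u_n)$ be the convex hull of $\{\theta^{\mathbf x}:\mathbf x\in\mathcal X,\ x_n=k\}$. For $\mathbf x\in\mathcal X$, let $\phi^{\mathbf x}$ be the point of least Euclidean norm in the non-empty compact convex set $\bigcap_n\mathcal D_{n,x_n}$.

In the affine hull of $\Delta$, the sets $\mathcal D_{n,x_n}$ and the ball $\{|\theta|_2<|\phi^{\mathbf x}|_2\}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point, and this subfamily must include the ball. Hence there is $B\subset[N]$ with $|B|\le d$ such that $\phi^{\mathbf x}$ is the point of least norm in $\bigcap_{n\in B}\mathcal D_{n,x_n}$. We may enlarge $B$ to have $\min(N,d)$ elements.

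The pair $(B,(x_n)_{n\in B})$ determines $\phi^{\mathbf x}$. This point determines $\mathbf x$, because the cells of each $u_n$ are disjoint. Thus $|\mathcal X|\le\binom{N+d}dK^d$. The expectation of $|\mathcal X|$ is $\sum_{\mathbf x}Z_{\mathbf x}$, which is the sum of the gains over count vectors. This proves the first claim, and Markov's inequality with (2.3) gives item 1.

The fraction of count vectors without zeros is $\binom{N-1}d/\binom{N+d}d$. It increases with $N$, and at $N=K$ it equals $\binom{2d+1}d^{-1}\ge4^{-d}$. One of these vectors therefore has gain at most $(4K)^d$, and (2.3) gives item 2. ∎

Convexity cannot be dropped. Cut the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\theta_1,\ldots,\theta_K$, and output the arc containing $U+b\langle\xi,\theta\rangle$, with $U$ uniform and $\xi$ standard Gaussian. As $b\to\infty$, the outputs at two distinct parameters become independent. Then $Z_{\mathbf x}\ge(\mathbb E\,\mathrm{Vol}\,\mathcal F)^2/\mathbb E[(\mathrm{Vol}\,\mathcal F)^2]\to1$, and the gain tends to $M_{\mathbf x}$.

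### 2.3 Mechanisms that gain nothing

For $\theta,\theta'\in\Delta$, draw an edge $k\to\ell$ between distinct categories if $\theta\in\mathcal C_k(u)$ and $\theta'\in\mathcal C_\ell(u)$ for some $u$. Call a mechanism *acyclic* if none of these graphs has a directed cycle.

The counterfactual stability of Oberst and Sontag (2019) requires $\theta'_k/\theta_k$ to increase strictly along edges, so it implies acyclicity. Dempster's mechanism has this property. The inverse transform method with a fixed order is also acyclic, since edges cannot cross the cut between $\{1,\ldots,i\}$ and its complement in both directions.

**Proposition 2.2.** *An acyclic mechanism has $G_{\mathbf x}\le1$ for every data set.*

*Proof.* Suppose that $\mathbf x\ne\mathbf x'$ have the same counts and are both feasible for the same $(u_n)$, at $\theta$ and $\theta'$ respectively. The edges $x_n\to x'_n$ with $x_n\ne x_n'$ have equal in-degree and out-degree at every category, so they contain a cycle, which is impossible. The $M_{\mathbf x}$ rearrangements of $\mathbf x$ are thus feasible on disjoint events, each of probability $Z_{\mathbf x}$. ∎

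## 3 Proposed mechanism

### 3.1 Strategy

We first give the intuition. Under Dempster's mechanism, moving one coordinate by $\delta$ changes the output with probability of order $\delta$. Each coordinate of $\mathcal F$ is then confined to a range of about $1/N$, and the $K$ ranges add up. We want to raise that probability to order $K\delta$.

We let a random set $J$ of categories compete in Dempster's exponential race against the union $R$ of all the others. If $R$ wins, a pointer selects one of its members by inverse transform. Usually the pointer is an independent uniform variable. Sometimes we replace it by a magnified copy of the margin by which some $j\in J$ lost the race. For a given $j$ this happens with probability of order $1/K$. The pointer then moves with $\theta_j$ at speed of order $K$, across about $K$ intervals.

---

**Algorithm 1.** Sampling a category given $\theta\in\Delta$. Set $\varepsilon=1/400$.

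1. Draw independently the components of $u$:
   - a level $a\in\{0,1,\ldots\}$, with probability $1/((a+1)(a+2))$;
   - Uniform(0,1) marks $Y_1,\ldots,Y_K$, and Uniform(0,1) variables $U,W$;
   - Exponential(1) variables $E_0,\ldots,E_K$.
2. Set $m=\varepsilon K2^{-a}$, $J=\{i:Y_i<m/K\}$ and $R=[K]\setminus J$. For $k\in R$, set $S_k=\{i\in R:Y_i<Y_k\}$.
3. For $j\in J$, define the pairwise disjoint events
$$A_j=\{U+mE_j<1,\quad W<e^{E_j-1/m},\quad mE_i>1\ \text{ for all } i\in J\setminus\{j\}\}.$$
4. Output $j\in J$ if $\theta_j/E_j$ exceeds both $\theta(R)/E_0$ and $\theta_i/E_i$ for all $i\in J\setminus\{j\}$.
5. If $R\neq\emptyset$, put $z_i=E_0\theta_i/\theta(R)$. Define the pointer by $T=m(E_j-z_j)$ on $A_j$, and by $T=U$ if no $A_j$ occurs. Output $k\in R$ if $E_i>z_i$ for all $i\in J$ and
$$\theta(S_k)<\theta(R)\,T<\theta(S_k)+\theta_k.$$

---

### 3.2 Exactness

**Proposition 3.1.** *Algorithm 1 defines a convex mechanism. Its cells are open polytopes, and its law is invariant under permutations of the categories.*

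*Proof.* The events $A_j$ do not involve $\theta$, and $\theta(R)T$ is linear in $\theta$. Each cell is therefore defined by strict linear inequalities. Disjointness and invariance are clear.

To check (2.1), condition on the level and the marks. Category $j\in J$ wins the race with probability $\theta_j$. If $R\ne\emptyset$, the event $D=\{E_i>z_i\ \forall i\in J\}$ has probability $\theta(R)$. It remains to show that $T$ is uniform given $D$. For this it suffices that $T$ and $U$ have the same law on each $A_j\cap D$.

Condition also on $E_0$, and put $\tau=mE_j$. The constraints on $E_i$ for $i\ne j$ are independent of $(\tau,U,W)$. After integrating out the constraint on $W$, the pair $(\tau,U)$ has the constant density

$$e^{-1/m}/m\qquad\text{on }\{\tau>0,\ U>0,\ \tau+U<1\}.\tag{3.1}$$

The remaining constraint is $T=\tau-mz_j>0$. Hence $(T,U)$ has constant density on the triangle $\{T>0,\ U>0,\ T+U<1-mz_j\}$, which is symmetric in its two coordinates. ∎

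### 3.3 The constraint supplied by one observation

From now on the mechanism is that of Algorithm 1. For $\theta\in\Delta$, define

$$\omega_j=\max(\theta_j,1/K),\qquad a_j=\lceil\log_2(K\omega_j)\rceil,\qquad\lambda_j=(a_j+1)(a_j+2).$$

Then $\sum_j\omega_j\le2$, $\lambda_j\le6K\omega_j$ and $\lambda_j\le C\log^2(2K\omega_j)$. We write $h^+$ and $h^-$ for the positive and negative parts of a vector.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\theta\in\Delta$ and $k\in[K]$, and draw $u$ conditionally on $\theta\in\mathcal C_k(u)$. One can construct, jointly with $u$, three mutually independent variables:*

- *a type $\kappa\in\{0\}\cup([K]\setminus\{k\})$, with $\mathbb P(\kappa=j)=c_0/(K\lambda_j)$ for $j\in[K]\setminus\{k\}$;*
- *a slack $s$, uniform on $(0,\theta_k/16)$;*
- *a set $Q\subset[K]$ containing each category independently with probability $2\varepsilon$.*

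*On the event $\kappa=j\ne0$, every point $\theta+h\in\mathcal C_k(u)$ satisfies*

$$h_j^+\le10\,\omega_j\Big(s+\sum_{i\in Q}h_i^-\Big).\tag{3.2}$$

*Proof.* Fix $j\ne k$. We describe an event on which (3.2) will hold, working at first under the unconditional law of $u$.

*Level and marks.* Require $a=a_j$, so that $\varepsilon/2<m\omega_j\le\varepsilon$. Require also $Y_j<m/K$ and $\varepsilon<Y_k<2\varepsilon$. These requirements have probability $\varepsilon m/(K\lambda_j)$, and they give $j\in J$ and $k\in R$. The set $Q_0=\{i\ne j,k:Y_i<2\varepsilon\}$ contains the disjoint sets $J'=J\setminus\{j\}$ and $S_k$. For the other $K-2$ marks, require

$$\Gamma=\{\theta(Q_0)\le(1-\theta_j)/16,\quad|J'|\le4m\}.$$

Markov's inequality gives $\mathbb P(\Gamma)\ge1-32\varepsilon-1/4\ge1/2$. On $\Gamma$, the mass $\rho=\theta(R)$ is at least $\frac{15}{16}(1-\theta_j)$.

*Exponential variables.* Require $1/8<mE_0\omega_j/\rho<1/4$. This confines $E_0$ to an interval of length at least $\rho/(8\varepsilon)$, on which

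$$mz_j\le\frac14,\qquad E_0+\sum_{i\in J'}z_i\le\frac{E_0}\rho\le\frac1{2\varepsilon}.\tag{3.3}$$

Finally require $A_j$, require $E_i>z_i$ for $i\in J'$, and with $\tau=mE_j$ require

$$s:=\rho(\tau-mz_j)-\theta(S_k)\in(0,\theta_k/16).$$

Since $\theta_k\le1-\theta_j$, such values of $s$ correspond to $mz_j<\tau\le\frac14+\frac2{15}<\frac12$. In particular, the requirements together imply $\theta\in\mathcal C_k(u)$.

By (3.1), given the level, the marks and $E_0$, the last three requirements have density in $s$ equal to

$$\frac{e^{-1/m}(1-\tau)}{m\rho}\prod_{i\in J'}e^{-\max(1/m,\,z_i)}\ \ge\ \frac{e^{-2/\varepsilon-4}}{2m\rho}\exp\Big(-\sum_{i\in J'}z_i\Big).$$

Integrating over $E_0$ and using (3.3) gives at least $c/m$. On the whole event, the pair $(s,(Y_i)_{i\ne j,k})$ therefore has density at least $c/(K\lambda_j)$ on $(0,\theta_k/16)\times\Gamma$.

*Definition of the variables.* Conditioning on $\theta\in\mathcal C_k(u)$ divides this density by $\theta_k$. Using extra randomness, thin the event so that the density becomes constant and the total mass becomes $c_0/(K\lambda_j)$. Set $\kappa=j$ on the thinned event. These events are disjoint for different $j$, because the $A_j$ are.

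Given $\kappa=j$, the slack is uniform and independent of the other $K-2$ marks, which are independent uniforms conditioned on $\Gamma$. The event $\Gamma$ is increasing in these marks, while $Q_0$ is decreasing. By Harris's (1960) correlation inequality for monotone events under product measures, the conditional law of $Q_0$ is stochastically dominated by the law prescribed for $Q$. Domination can be realized by a coupling (Strassen, 1965), so we can generate $Q\supset Q_0$ independently of $s$. Outside all the thinned events, set $\kappa=0$ and draw $s$ and $Q$ afresh. The law of $(s,Q)$ is then the same for every value of $\kappa$, which gives the independence.

*The inequality.* On $\kappa=j$, the linear form $\theta'\mapsto\tau\theta'(R)-mE_0\theta'_j-\theta'(S_k)$ is positive on $\mathcal C_k(u)$ and equals $s$ at $\theta$. Since $h(R)=-h_j-h(J')$,

$$(mE_0+\tau)h_j<s-\tau h(J')-h(S_k)\le s+\sum_{i\in Q}h_i^-.$$

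Moreover $mE_0+\tau\ge mE_0(1+\theta_j/\rho)\ge(\rho+\theta_j)/(8\omega_j)\ge1/(10\omega_j)$. This proves (3.2). ∎

### 3.4 Combining constraints

Suppose that Lemma 3.2 is applied at the same $\theta$ to several observations, giving variables $(\kappa_n,s_n,Q_n)$. For each $j\in[K]$, let $O_j$ be a non-empty set of observations of type $j$, with slacks at most $\sigma_j$. Define the *load* of category $i$ by

$$X_i=\sum_j\frac{\omega_j}{|O_j|}\sum_{n\in O_j}\mathbf 1(i\in Q_n).$$

We always select the $O_j$ using types and slacks only. Given the types and slacks, the loads are then independent, with means at most $4\varepsilon=1/100$.

**Lemma 3.3.** *If all loads are at most $1/20$, every point of $\mathcal F$ is within distance $20\sum_j\omega_j\sigma_j$ of $\theta$.*

*Proof.* Let $\theta+h\in\mathcal F$, so that $\|h\|=\sum_jh_j^+=\sum_ih_i^-$. Average (3.2) over $O_j$ and sum over $j$ to obtain

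$$\|h\|\le10\sum_j\omega_j\sigma_j+10\sum_iX_ih_i^-\le10\sum_j\omega_j\sigma_j+\tfrac12\|h\|.\qquad∎$$

## 4 Volume and diameter of the feasible sets

### 4.1 Volume

**Theorem 4.1.** *Under Algorithm 1, for every $K\ge2$ and every data set without empty categories, $v_{\mathbf x}\le C/N$ and $G_{\mathbf x}\ge(cK)^{d}$.*

Together with Theorem 2.1, this shows that for all $N\ge K\ge2$,

$$\frac1{16eN}\ \le\ \inf_{\text{convex mechanisms}}\ \ \max_{\mathbf x:\ \min_kN_k\ge1}v_{\mathbf x}\ \le\ \frac CN.$$

The infimum allows the mechanism to depend on $N$, whereas Algorithm 1 depends only on $K$.

*Proof.* A non-empty $\mathcal F$ has positive volume, so Fubini's theorem gives

$$Z_{\mathbf x}=\int_\Delta L(\theta)\,\mathbb E\big[\mathrm{Vol}(\mathcal F)^{-1}\mid\theta\in\mathcal F\big]\,d\theta.\tag{4.1}$$

Given $\theta\in\mathcal F$, the $u_n$ are independent, and we apply Lemma 3.2 to each. Let $n(k)$ be the observation of category $k$ with the smallest slack. This slack has mean $\theta_k/(16(N_k+1))$. The selection does not affect the laws of the type and of the set $Q$.

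Consider the event that $k\mapsto\kappa_{n(k)}$ is a permutation of $[K]$, necessarily without fixed points. There are at least $K!/3$ such permutations, each with probability $\prod_jc_0/(K\lambda_j)$. The inequality of arithmetic and geometric means gives $\prod_j\lambda_j\le12^K$. The event thus has probability at least $c^K$.

On this event, let $O_j$ consist of the selected observation of type $j$. By Markov's inequality and independence, all loads are at most $1/20$ with conditional probability at least $(4/5)^K$. This probability does not depend on the permutation. Let $\mathcal E$ be the intersection of the two events, so that $\mathbb P(\mathcal E\mid\theta\in\mathcal F)\ge c^K$.

On $\mathcal E$, Lemma 3.3 gives $\mathrm{Vol}(\mathcal F)\le(4\delta)^d$, where $\delta=20\sum_k\omega_{\kappa_{n(k)}}s_{n(k)}$. Given $\mathcal E$, each $\kappa_{n(k)}$ is uniform on $[K]\setminus\{k\}$ and independent of the slacks. Hence

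$$\mathbb E[\delta\mid\theta\in\mathcal F,\ \mathcal E]\le\bar\delta(\theta):=\frac5{2d}\sum_k\frac{\theta_k}{N_k+1}.$$

The density $L/\int L$ is Dirichlet$(N_1+1,\ldots,N_K+1)$, under which $\bar\delta$ has mean $5K/(2d(N+K))\le5/N$. Two applications of Jensen's inequality in (4.1) yield

$$\frac{Z_{\mathbf x}}{\int L}\ge c^K\Big(\frac N{20}\Big)^d.$$

Since $K\le2d$, (2.2) gives $v_{\mathbf x}\le C/N$. The bound on the gain follows from (2.3) and $N\ge K$. ∎

### 4.2 Conditioning on non-emptiness

A set of small volume can still be long. To bound the diameter, we need a point at which Lemma 3.2 can be applied under $\nu_{\mathbf x}$ itself.

For $B\subset[N]$, let $\mathcal F_B=\bigcap_{n\in B}\mathcal C_{x_n}(u_n)$, with $\mathcal F_\emptyset=\Delta$. If $\mathcal F_B\ne\emptyset$, let $\theta^B$ minimize $f(\theta)=-\sum_k\log\theta_k$ over its closure in $\Delta$. This point exists and is unique, since $f$ is strictly convex with compact sublevel sets. Put

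$$\theta^*=\theta^{[N]},\qquad B^*=\{n:\theta^*\notin\mathcal C_{x_n}(u_n)\},\qquad H=\{k:\theta_k^*>4\hat\theta_k\}.$$

**Lemma 4.2.** *Let $N\geq 3$. Under $\nu_{\mathbf x}$, the following hold.*

1. *Almost surely $|B^*|\le d$ and $\theta^*=\theta^{B^*}$.*
2. *Given $B^*$ and $(u_n)_{n\in B^*}$, the other $u_n$ are independent. Each has the law of $u$ conditioned on $\theta^*\in\mathcal C_{x_n}(u)$, with $\theta^*$ held fixed.*
3. *With probability at least $1-N^{-3}$,*

$$N\theta^*(H)\le12K\log N.\tag{4.2}$$

*Proof.* Apply Helly's theorem to the cells $\mathcal C_{x_n}(u_n)$ and the set $\{f<f(\theta^*)\}$, as in Theorem 2.1. It gives $B$ with $|B|\le d$ and $\theta^B=\theta^*$. By independence and (2.1), almost surely $\theta^B$ lies in a cell of $u_n$, simultaneously for all $B$ with $\mathcal F_B\neq\emptyset$ and all $n\notin B$. As $\theta^*$ is in the closure of $\mathcal C_{x_n}(u_n)$, it cannot lie in a different cell of $u_n$. Hence $B^*\subset B$. Near $\theta^*$ the sets $\mathcal F$ and $\mathcal F_{B^*}$ coincide, so convexity gives $\theta^{B^*}=\theta^*$.

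For fixed $B$, the event $\{\mathcal F\ne\emptyset,\ B^*=B\}$ equals

$$\{\mathcal F_B\ne\emptyset,\ \theta^B\notin\mathcal C_{x_n}(u_n)\ \forall n\in B\}\ \cap\ \{\theta^B\in\mathcal C_{x_n}(u_n)\ \forall n\notin B\}.\tag{4.3}$$

Indeed, on (4.3) a neighborhood of $\theta^B$ lies in $\mathcal C_{x_n}(u_n)$ for all $n\notin B$. Thus $\theta^B$ is in the closure of $\mathcal F$ and equals $\theta^*$. The first event in (4.3) depends only on $(u_n)_{n\in B}$, which proves item 2.

Let $|B|\le d$. By (4.3), the unconditional probability that $\mathcal F\neq\emptyset$, $B^*=B$ and $\prod_{n\notin B}(\theta^*_{x_n}/\hat\theta_{x_n})<N^{-3K}$ is at most

$$N^{-3K}\prod_{n\notin B}\hat\theta_{x_n}\le N^{d-3K}L(\hat\theta)\le N^{d-3K}Z_{\mathbf x}.$$

There are at most $N^{2d}$ such sets $B$. Let $b_k$ count the observations of category $k$ in $B^*$. With $\nu_{\mathbf x}$-probability at least $1-N^{-3}$, we thus have

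$$\sum_k\Big[N\theta_k^*-N_k-(N_k-b_k)\log\frac{N\theta^*_k}{N_k}\Big]\le3K\log N,$$

where the logarithmic term is omitted if $N_k=0$. Since $\log y\le y-1$, the $k$-th bracket is at least $-b_k$. Since $y-1-\log y\ge y/3$ for $y\ge4$, it is at least $N\theta_k^*/3$ when $k\in H$. As $\sum_kb_k\le d$, (4.2) follows. ∎

### 4.3 Diameter

We measure the imbalance of the counts by

$$\Lambda_{\mathbf x}=\sum_k\hat\theta_k\log^3(2+K\hat\theta_k).$$

It always lies between $\log^32$ and $\log^3(2+K)$. It is bounded when all counts are $O(N/K)$.

**Theorem 4.3.** *There are absolute constants $C_0$ and $C$ with the following property. Let $N\ge K\ge8$, and suppose that at least $K/2$ categories have $N_k\ge n_0:=C_0\log^4N$. The other categories may be empty. Then, under Algorithm 1,*

$$\mathbb E_{\mathbf x}\,\mathrm{diam}(\mathcal F)\le C\Lambda_{\mathbf x}/N.$$

*Proof.* Condition on $B^*$ and $(u_n)_{n\in B^*}$, and write $\theta=\theta^*$. Diameters are at most one, so we may assume (4.2) at a cost of $N^{-3}$. By Lemma 4.2, we can apply Lemma 3.2 independently to all observations outside $B^*$. We take $C_0$ large throughout.

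*Supply of constraints.* Among the categories with $N_k\ge n_0$, at most $3K\log N/n_0\le K/8$ belong to $H$, by (4.2). At most $2d/n_0\le K/8$ of them have more than half of their observations in $B^*$. This leaves at least $K/4$ categories. For any $j$, at least $K/8$ of these differ from $j$.

Let $\mathcal N_j(y)$ count the observations of type $j$ with slack at most $y/N$. It is a sum of independent Bernoulli variables. For $0<y\le n_0$, each remaining category $k\ne j$ contributes to its mean at least

$$\frac{N_k}2\cdot\frac{c_0}{K\lambda_j}\min\Big(1,\frac{16y}{N\theta_k}\Big)\ge\frac{c_0y}{2K\lambda_j},$$

because $N\theta_k\le4N_k$. The mean is therefore at least $c_1y/\lambda_j$, with $c_1=c_0/16$. Chernoff's bound gives

$$\mathbb P(\mathcal N_j(y)<q)\le e^{-c_1y/(8\lambda_j)}\qquad\text{whenever }2q\lambda_j/c_1\le y\le n_0.\tag{4.4}$$

*Selection.* Put $q_j=\lceil100\,\omega_j\log(2K)\rceil$ and $t_0=\lceil\log N\rceil$. At stage $t\in[t_0]$, let $O_j$ consist of the $tq_j$ observations of type $j$ with the smallest slacks. Let $\sigma_j(t)$ be the largest of these slacks, or $\infty$ if there are too few observations. Define

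$$\Omega=\{\sigma_j(t_0)\le n_0/N\ \text{ for all }j\}.$$

We have $\lambda_j\le C\log^2N$ and $t_0q_j\lambda_j\le C\log^4N$. For large $C_0$, (4.4) with $y=n_0$ therefore gives $\mathbb P(\Omega^c)\le1/N$. It also gives

$$\mathbb E[N\sigma_j(t)\mathbf 1_\Omega]\le\int_0^{n_0}\mathbb P(\mathcal N_j(y)<tq_j)\,dy\le10\,tq_j\lambda_j/c_1.\tag{4.5}$$

*Loads.* Condition further on types and slacks for which $\Omega$ holds. At stage $t$, each load has mean at most $1/100$ and is a sum of independent terms in $[0,1/\beta]$, where $\beta=100\,t\log(2K)$. Hence $\mathbb Ee^{\beta X_i}\le e^{(e-1)\beta/100}\le e^{\beta/50}$, and

$$\mathbb P\big(\max_iX_i>1/20\big)\le Ke^{-3\beta/100}=K(2K)^{-3t}\le e^{-t}.$$

Call a stage successful if all its loads are at most $1/20$. The conditional probability that $t$ is the first successful stage is at most $e^{-(t-1)}$. The probability that no stage succeeds is at most $1/N$. Applying Lemma 3.3 at the first successful stage and using (4.5), we bound the conditional expected diameter by

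$$\frac2N+\sum_{t=1}^{t_0}e^{-(t-1)}\,40\sum_j\omega_j\,\mathbb E[\sigma_j(t)\mathbf 1_\Omega]\ \le\ \frac CN\sum_j\omega_jq_j\lambda_j.$$

*Conclusion.* Since $\omega_j\log(1/\omega_j)\le1$, we have $q_j\le C\log(2K\omega_j)$. It remains to bound $\sum_j\omega_j\log^3(2K\omega_j)$.

- Indices with $\omega_j=1/K$ contribute at most $C$.
- The other indices outside $H$ have $\omega_j\le4\hat\theta_j$, and contribute at most $C\Lambda_{\mathbf x}$.
- The other indices in $H$ contribute at most $\theta(H)\log^3(2K)$. This is at most $C$, by (4.2) and $N\ge Kn_0/2$.

As $\Lambda_{\mathbf x}\ge\log^32$, the theorem follows. ∎

## 5 Application to linear assertions

For $g\in[0,1]^K$, consider the assertions $\Sigma_\gamma=\{\langle g,\theta\rangle\le\gamma\}$. The area between the upper and lower distribution functions of $\langle g,\theta\rangle$ is

$$\int_0^1\mathtt r(\Sigma_\gamma)\,d\gamma=\mathbb E_{\mathbf x}\Big[\sup_{\mathcal F}\langle g,\theta\rangle-\inf_{\mathcal F}\langle g,\theta\rangle\Big]\le\mathbb E_{\mathbf x}\,\mathrm{diam}(\mathcal F).$$

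Under the assumptions of Theorem 4.3, Algorithm 1 makes this area at most $C\Lambda_{\mathbf x}/N$ for every $g$.

For Dempster's mechanism we use the laws of the extreme vertices (Dempster, 1972). The vertex with the largest first coordinate is Dirichlet$(N_1+1,N_2,\ldots,N_K)$. The vertex with the smallest first coordinate is Dirichlet$(N_1,N_2+1,\ldots,N_K+1)$. If $g$ is the indicator of a set $S\not\ni1$, comparing their means shows that the area is at least

$$\frac{N\hat\theta(S)+|S|}{N+d}-\frac{N\hat\theta(S)}{N+1}\ \ge\ \frac{|S|-d\,\hat\theta(S)}{N+d}.$$

As an example, let $K\ge8$ be even. Give count $3n$ to the first $K/2$ categories and count $n$ to the others, which form $S$. Then $N=2Kn$, and the last bound is at least $K/(6N)$. Assume that $n\ge C_0\log^4N$, so that Theorem 4.3 applies with $\Lambda_{\mathbf x}\le\log^3(7/2)$.

The random set of the Dirichlet DSM is a copy of the simplex scaled by a Beta$(1,N)$ variable. We obtain the following comparison for these data.

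| Model | Size $v_{\mathbf x}$ | Expected diameter |
|---|---|---|
| Dempster's mechanism | $\binom{N+d}d^{-1/d}\asymp K/N$ | at least $K/(6N)$ |
| Dirichlet DSM | $\binom{N+d}d^{-1/d}\asymp K/N$ | $1/(N+1)$ |
| Algorithm 1 | at most $C/N$ | at most $C/N$ |

Once $K\gg\sqrt N$, the area for $\theta(S)$ under Dempster's mechanism dominates the sampling error, which is of order $N^{-1/2}$. Under Algorithm 1 it remains negligible in comparison, up to $K$ of order $N/\log^4N$.

## 6 Discussion

An exact sampling mechanism with convex cells and symmetric labels does not force the factor $K$ in the size of Dempster's polytopes. Acyclicity does force it, by Proposition 2.2. Without acyclicity the whole factor can be removed on data without empty categories, and Theorem 2.1 shows that only a constant remains to be gained uniformly over such data.

Our two bounds match for the expected volume, and hence for all point assertions. For the diameter, Theorem 2.1 gives a lower bound of order $1/N$ on $(\mathbb E_{\mathbf x}\,\mathrm{diam}(\mathcal F)^d)^{1/d}$ for most count vectors when $N\ge K$. We have not proved such a bound on the first moment. We also do not know whether the factor $\Lambda_{\mathbf x}$ can be removed, or what is achievable when most categories are empty.

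A smaller "don't know" probability need not be a better calibrated one, and we have not studied the frequency properties of the new inference. Finally, the facets produced by Algorithm 1 involve many coordinates at once, so the shortest path representation of Jacob et al. (2021) does not apply. It would be useful to find a mechanism of optimal order with moderate constants and an efficient sampler.
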